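# On Semi-Verified Learning with Few Verified Values and Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the small-α regime of semi-verified learning, a large untrusted dataset rules out one wrong labeling of every $r$ out of $n$ binary variables. The learner must recover most labels with the help of a few verified ones. Meister and Valiant gave an algorithm that is linear in $n$ but uses about $4^r/\varepsilon$ verified values. They also gave one that uses $O(r\log(1/\varepsilon)/\varepsilon)$ verified values but reads all the constraints, and asked whether the two advantages can be combined.

We show that they can, and we determine the cost. First, we give an algorithm that uses $O((r+\log(1/\delta))/\varepsilon)$ verified values. After preprocessing that is independent of $n$, it labels each variable with $(1+o(1))\,2^r\ln(1/\varepsilon)$ constraint queries. Second, we avoid the expensive preprocessing: for any fixed $c>0$ and constant confidence, $O(r\log(1/\varepsilon)/\varepsilon)$ verified values and total time $2^{(1+c)r}n\cdot\mathrm{poly}(r,\log(1/\varepsilon))$ suffice. Finally, we prove that the first algorithm's number of verified values is optimal up to a constant factor, and that its number of queries per variable is optimal including the leading constant.

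## 1 Introduction

### 1.1 Motivation

We study *semi-verified learning* [2], in which a learner combines a large amount of untrusted data with a very small amount of trusted data. Meister and Valiant [12] identified an extreme regime in which this is still possible. There are $n$ items with unknown binary labels, and each of many workers reports on $r$ of them. A fraction $\alpha$ of the workers are reliable, and the rest may be adversarial.

Suppose for simplicity that reliable workers make no mistakes and that $\alpha>2^{-r}$. With enough workers, the correct report on each set of $r$ items has frequency above $2^{-r}$, so the rarest of the $2^r$ possible reports is wrong. The dataset thus becomes a constraint satisfaction problem with *one forbidden pattern on every $r$-set*. The same reduction works when reliable workers err at rate $p$, provided $\alpha>(2-2p)^{-r}$ [12].

These constraints need not determine the labels, so the learner also receives the true labels of $k$ random items. The goal is to label all but an $\varepsilon$ fraction of the items correctly, with probability $1-\delta$. Two solutions appear in [12]:

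- The first runs in time $O_{r,\varepsilon,\delta}(n)$ and needs $k=\widetilde O(4^r\log(1/\delta)/\varepsilon)$.
- The second needs only $k=O((r\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$, but works with the solution set of all $\binom nr$ constraints.

Near the threshold $\alpha\approx2^{-r}$, this is the difference between verifying about $1/\alpha^2$ labels and about $\log(1/\alpha)$ labels. Meister and Valiant asked for "a best-of-both-worlds: a near-linear time algorithm with a polynomial dependence on $r$" [12, Section 1.2]. They also left open whether their second bound is tight.

### 1.2 Our Contributions

We answer both questions. A *query* returns the forbidden pattern of one $r$-set. The forbidden patterns may be chosen adversarially.

1. We first give an algorithm that is optimal in both resources when $n$ is large.

   **Theorem 1 (Informal, voting).** *With $O((r+\log(1/\delta))/\varepsilon)$ verified values and preprocessing independent of $n$, one can construct a predictor of error at most $\varepsilon$. It labels any variable with $\lceil(1+7/r)2^r\ln(8/\varepsilon)\rceil$ nonadaptive queries.*

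2. For fixed $\varepsilon$ and $\delta$, the preprocessing above takes time $2^{O(r^2)}$, which is superpolynomial in $1/\alpha$ near the threshold. Our second algorithm has no such term.

   **Theorem 2 (Informal, no enumeration).** *For every fixed $c>0$ and constant $\delta$, there is an algorithm that uses $k=O(r\log(1/\varepsilon)/\varepsilon)$ verified values and total time $2^{(1+c)r}(n+k)\cdot\mathrm{poly}(r)\log(1/\varepsilon)$.*

3. We complement the algorithms with lower bounds.

   **Theorem 3 (Informal, lower bounds).** *Every algorithm needs $\Omega((r+\log(1/\delta))/\varepsilon)$ verified values. It needs $\Omega(2^rn)$ queries unless it receives $\Omega(n)$ verified values. A predictor that treats variables separately needs $(1-o(1))2^r\ln(1/\varepsilon)$ queries per variable when $\delta\le\varepsilon$.*

Here $o(1)$ refers to $r\to\infty$ and $\varepsilon\to0$. Thus a linear-time algorithm can have polynomial, indeed linear, dependence on $r$ in the number of verified values, but not in the running time. The query lower bounds use *random* forbidden patterns. In terms of queries per variable, adversarial constraints are therefore asymptotically no harder than random ones.

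### 1.3 Techniques

We describe the main ideas informally.

To learn about a target variable, we query it together with $r-1$ *anchors* whose labels are known. The forbidden pattern gives a vote on the target, and we weight that vote by how well the pattern agrees with the anchors. If the number of wrong entries in the pattern were binomially distributed, no weighting would help. But that number is never zero. A discrete energy inequality shows that this alone forces about $2^{-r}$ units of Hellinger information into every query, under every distribution on the variables. Boosting accumulates this information without losing a constant factor.

The resulting rule uses exponentially many anchors, but they do not have to be verified. The argument works for *any* labeling of an unlabeled pool that satisfies the constraints inside the pool. Verified values are used only to select such a labeling close to the truth.

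Enumerating these labelings is expensive, so our second algorithm takes another route. Sauer's lemma says that few labelings of $m$ variables avoid all forbidden patterns. We prove a quantitative form: for $m=O(r/c)$, all but an exponentially small fraction of the labelings violate one of just $2^{(1+c)r}$ random constraints. Sampling completions of a partial labeling then gives a weak predictor whose advantage depends only on $c$.

**Table 1.** Comparison at constant confidence. The last row takes $c$ fixed and $k\le n$.

| Method | Verified values | Constraint queries |
|---|---|---|
| [12], Theorem 2 | $\widetilde O(4^r/\varepsilon)$ | $O_{r,\varepsilon}(n)$ |
| [12], Proposition 1 | $O(r\log(1/\varepsilon)/\varepsilon)$ | $\binom nr$ |
| One-inclusion rule (Section 1.4) | $O(r/\varepsilon)$ | $\Theta(1/\varepsilon)^{r-1}n$ |
| Algorithm 1 | $O(r/\varepsilon)$ | $(1+o(1))2^rn\ln(1/\varepsilon)+(2^r/\varepsilon)^{O(r)}$ |
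| Algorithm 2 | $O(r\log(1/\varepsilon)/\varepsilon)$ | $2^{(1+c)r}n\cdot\mathrm{poly}(r)\log(1/\varepsilon)$ |

### 1.4 Relation to Prior Work

Crowdsourcing with an adversarial majority was studied in [16, 2], with a number of items per worker that is polynomial in $1/\alpha$. The regime of logarithmically many items, its constraint formulation, and its connection to VC dimension come from [12], which is the closest earlier work. We do not address the number of workers needed to build the constraints.

A forbidden-pattern oracle is called a *witness* of VC dimension in computable learning theory [17]. Delle Rose et al. [4] showed that a computable witness yields a computable improper learner. Their concern is computability rather than the number of oracle calls.

Classical tools already give a weaker answer to the question of [12], although we have not seen this remarked. One can run the one-inclusion predictor [8] on the $k=O(r/\varepsilon)$ verified variables plus one target. This reads $\binom{k}{r-1}$ constraints per target. Even as a weak learner, its standard guarantee requires more than $2(r-1)$ points, and hence $\Omega(4^r/\sqrt r)$ constraints per target. Most of our work goes into reaching the optimal $2^r$.

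Prediction from a consistency test with randomly labeled lookahead points goes back to Helmbold and Warmuth [9]. Related ideas appear in the hybrid argument [19], in learning by refutation [18, 10], and in learning with weak oracles [3]. A single constraint is a much weaker test, since it rejects only a $2^{-r}$ fraction of the labelings. Lemma 3 bridges this gap, and its proof is a weighted version of Pajor's induction [13].

We also use confidence-rated boosting [15], boosting with capped weights [5, 1], sample compression [11], and Hanneke's optimal learner [7]. Our lower bound on verified values adapts [6].

### 1.5 Organization

Section 2 defines the model. Sections 3 and 4 present the two algorithms, and Section 5 states the lower bounds. Proofs that do not follow their statements are in the appendices.

## 2 Preliminaries

**Notation.** Variables are indexed by $[n]$, and $\sigma:[n]\to\{\pm1\}$ is the true labeling. For a tuple $t$, we write $\sigma(t)$ for its vector of labels. The *error* of a labeling is the fraction of variables on which it differs from $\sigma$. We set $\mathrm{sgn}(0)=1$. Throughout, $r\ge2$ and $0<\varepsilon,\delta\le1/4$. Constants hidden in $O(\cdot)$ are absolute from here on. Arithmetic, exponentials, logarithms and random sampling have unit cost.

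**Assumption 1.** Every $r$-set $t\subseteq[n]$ has a forbidden pattern $F(t)\in\{\pm1\}^t$ with $F(t)\ne\sigma(t)$. A query returns $F(t)$ in time $O(r)$.

**Assumption 2.** The learner receives $k$ pairs $(x,\sigma(x))$, with the $x$ independent and uniform in $[n]$.

If a constraint forbids several patterns, we fix one of them. We extend $F$ to ordered tuples $t\in[n]^r$. If the entries of $t$ are distinct, we list the pattern in the corresponding order. Otherwise we use a fixed pattern that gives different signs to two copies of a repeated variable, which needs no query. Then $F(t)\ne\sigma(t)$ for every $t\in[n]^r$.

**Definition 1 (Validity).** A labeling $\tau:W\to\{\pm1\}$ of a set $W\subseteq[n]$ is *valid* if $\tau(t)\ne F(t)$ for all $t\in W^r$.

The valid labelings of $W$ shatter no $r$-set. By Sauer's lemma [14], there are at most $(|W|+1)^{r-1}$ of them.

**Definition 2 (Local algorithm).** An algorithm is *$(q_0,T)$-local* if it first makes at most $q_0$ queries, and then labels each variable separately with at most $T$ further queries. The separate computations may be adaptive and randomized. They share the verified values and the outcome of the first phase, but not each other's answers.

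We use one result from PAC learning.

**Fact 1 (Hanneke [7]).** Let $\mathcal C$ have VC dimension at most $r$. Given $k=O((r+\log(1/\delta))/\varepsilon)$ independent examples from any distribution, labeled by a member of $\mathcal C$, one can attain error at most $\varepsilon$ with probability $1-\delta$. The predictor is a majority vote of consistent members of $\mathcal C$, one for each of $O(k)$ explicitly specified subsamples.

Finally, if $X$ is a sum of independent Bernoulli variables with mean $\nu\le\nu'$, the Chernoff bounds give
$$\Pr[X\le\nu/2]\le e^{-\nu/8},\qquad \Pr[X\ge2\nu']\le e^{-\nu'/3}.\tag{1}$$

## 3 An Anchor-Weighted Voting Algorithm

Our predictor is the sign of a sum of votes, each costing at most one query.

**Definition 3 (Vote).** A vote consists of a position $i\in[r]$, an anchor variable and a sign for each other position, and weights $\lambda_0,\dots,\lambda_{r-1}$. To evaluate it at $x$, form the tuple $t$ with $x$ in position $i$ and the anchors elsewhere. Let $j$ be the number of anchor positions at which $F(t)$ differs from the stored sign. The value of the vote is
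$$V(x)=\lambda_j\,F(t)_i .$$
Each weight must have the form $\frac12\ln(a/b)$ with integers $1\le a,b\le2^{8r}$.

For a sufficiently large constant $C$, set
$$T=\lceil(1+7/r)\,2^r\ln(8/\varepsilon)\rceil,\qquad M=\lceil C(r^2T/\varepsilon)^2\ln(2/\delta)\rceil .$$

> **Algorithm 1: Anchor-weighted voting**
>
> 1. Draw $J_1,\dots,J_k$ independently and uniformly from $[M]$. Form a pool $x_1,\dots,x_M$ by placing a separate verified example at each distinct position drawn, and fresh uniform variables elsewhere. Let $W$ be the set of pool variables and $U$ the empirical distribution of the pool.
> 2. Enumerate the class $\mathcal C$ of valid labelings of $W$.
> 3. Apply Fact 1 to $\mathcal C$ and the examples $x_{J_1},\dots,x_{J_k}$, with parameters $\varepsilon/8$ and $\delta/2$. Let $\tau\in\mathcal C$ be closest under $U$ to the resulting predictor.
> 4. Set $s=0$. Repeat $T$ times: let $D(x)\propto U(x)e^{-\tau(x)s(x)}$, find a vote $V$ as in Lemma 2, and replace $s$ by $s+V$.
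> 5. Label each $x\in[n]$ by $\mathrm{sgn}(s(x))$.

**Theorem 4.** *With $k=O((r+\log(1/\delta))/\varepsilon)$ verified values, Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\delta$. Steps 1–4 take time $(2^r\log(2/\delta)/\varepsilon)^{O(r)}$. Step 5 uses at most $T$ nonadaptive queries and $O(rT)$ time per variable.*

The proof is in Appendix A. The constant in $T$ comes from the following inequality, in which $P_j$ will be the probability that a forbidden pattern has $j$ wrong entries.

**Lemma 1.** *Let $(P_0,\dots,P_r)$ be a probability vector with $P_0=0$. For $0\le j<r$, put $A_j=\frac{r-j}{r}P_j$ and $B_j=\frac{j+1}{r}P_{j+1}$. Then*
$$H:=\sum_{j=0}^{r-1}\bigl(\sqrt{A_j}-\sqrt{B_j}\bigr)^2\ \ge\ \frac{2^{-r}}{1+4/r}.$$

*Proof.* Write $P_j=\binom rj f_j^2$ with $f_j\ge0$. Then $f_0=0$ and
$$H=\sum_{j=0}^{r-1}\binom{r-1}{j}(f_{j+1}-f_j)^2.$$
Telescoping and the Cauchy–Schwarz inequality give $f_l^2\le H\sum_{j<l}\binom{r-1}{j}^{-1}$. Hence
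$$1=\sum_l\binom rl f_l^2\le H\sum_{j=0}^{r-1}\binom{r-1}{j}^{-1}\sum_{l>j}\binom rl=H\,2^{r-1}\sum_{j=0}^{r-1}\binom{r-1}{j}^{-1}.$$
The last equality pairs $j$ with $r-1-j$, whose inner sums add up to $2^r$.

In the final sum, the two end terms contribute $2$, and their interior neighbors contribute at most $2/(r-1)$. The remaining terms exist only for $r\ge5$, and contribute at most $(r-4)/\binom{r-1}{2}\le2/(r-1)$. The sum is therefore at most $2+8/r$. ∎

Lemma 1 yields a useful vote for every distribution that boosting can produce.

**Lemma 2.** *Let $\tau$ be a valid labeling of $W$, and let $D$ be any distribution on $W$. There is a vote $V$, with anchors in $W$ and signs given by $\tau$, such that*
$$\mathbb E_{x\sim D}\,e^{-\tau(x)V(x)}\le1-\frac{2^{-r}}{1+7/r}.$$
*It can be found in time $(|W|+1)^{O(r)}$.*

The lemma does not require $\tau=\sigma$. This is why the number of anchors has no effect on the number of verified values.

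## 4 An Algorithm without Enumeration

We now avoid listing valid labelings. Fix $c\in[0,1]$ and define
$$L=5+\frac{cr}{12},\quad \mu=24(r+L),\quad m=\Bigl\lceil\frac{2\mu^2}{L}\Bigr\rceil,\quad \gamma=\frac{L}{2m},$$
$$\zeta=e^{-L},\qquad Q=\lceil2^re^{6L}\rceil,\qquad R=\lceil m^2e^{2L}\rceil .$$
Since $L\le3r$, we have $m=O(r^2/L)$ and $1/\gamma=O(r^2/L^2)$.

**Testing step.** A *test* consists of $Q$ independent uniform $r$-subsets $I_1,\dots,I_Q$ of $[m]$. Given variables $x_1,\dots,x_m$, a string $y\in\{\pm1\}^m$ *passes* if $y_{I_l}\ne F(x_{I_l})$ for all $l$. The true labels always pass.

We need few other strings to pass. When $m=O(r)$ the sets $I_l$ overlap heavily, so their violations are strongly dependent. The next inequality handles this dependence. For $f:\{\pm1\}^m\to[0,\infty)$, uniform $y$, and $I\subseteq[m]$, let
$$\Lambda_I(f)=\min_{z\in\{\pm1\}^I}\mathbb E[f(y)\mid y_I=z].$$
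If $f$ is the indicator of a set, then $\Lambda_I(f)>0$ exactly when that set shatters $I$.

**Lemma 3 (Quantitative shattering).** *Let $m\ge0$ be any integer, and let $I$ contain each element of $[m]$ independently with probability $q\le1/2$. Then*
$$\mathbb E_I\sqrt{\Lambda_I(f)}\ \ge\ \bigl(q+\sqrt{1-2q}\bigr)^m\;\mathbb E_y\sqrt{f(y)} .$$

The base on the right is $1-O(q^2)$. With $qm=\Theta(r)$, the loss is therefore only $e^{O(r^2/m)}$. This gives the following bound.

**Lemma 4.** *For every $x_1,\dots,x_m$, a uniform string passes a random test with probability at most $\zeta$.*

**Prediction step.** Given labeled variables $x_1,\dots,x_m$, the procedure $\mathrm{Weak}$ draws a position $i\in[m]$, a test, and $R$ strings $z\in\{\pm1\}^{m-i}$, all uniformly and independently. These choices define a function $h:[n]\to[-1,1]$.

To evaluate $h(x)$, substitute $x$ for $x_i$. For $b\in\{\pm1\}$, let $\widehat p^{\,b}$ be the fraction of the $R$ strings $z$ for which $(\sigma(x_1),\dots,\sigma(x_{i-1}),b,z)$ passes. Return
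$$h(x)=\frac{\widehat p^{\,+}-\widehat p^{\,-}}{\widehat p^{\,+}+\widehat p^{\,-}+2\zeta}.\tag{2}$$

**Lemma 5.** *Let $D$ be any distribution on $[n]$. If $\mathrm{Weak}$ receives $m$ independent labeled examples from $D$, then*
$$\mathbb E_h\,\mathbb E_{x\sim D}\bigl[\sigma(x)h(x)-h(x)^2/4\bigr]\ge\gamma .$$
*Constructing $h$, or evaluating it once, takes time $O(m^3\,2^{(1+c)r})$.*

**Boosting step.** We cap the boosting weights so that $O(m/\varepsilon)$ verified values suffice for each round. Put
$$\varepsilon_0=\varepsilon/4,\qquad N=\lceil64m/\varepsilon_0\rceil,\qquad T'=\lceil1040\ln(e/\varepsilon_0)/\gamma\rceil .$$

> **Algorithm 2: Boosting sampled tests**
>
> 1. Perform $\lceil\log_2(2/\delta)\rceil$ independent runs. Each starts from $s=0$ and $\theta=\ln\varepsilon_0$, and repeats the following $T'$ times.
>    - Take $N$ fresh verified examples. Keep each $x$ independently with probability $\min\{1,e^{\theta-\sigma(x)s(x)}\}$.
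>    - If at least $m$ are kept, apply $\mathrm{Weak}$ to the first $m$ and replace $s$ by $s+h/4$. Otherwise increase $\theta$ by $1$.
>    - Record $\mathrm{sgn}(s)$ as a candidate.
> 2. Let $K$ be the number of candidates. Select one with the fewest mistakes on $\lceil12\ln(2(K+1)/\delta)/\varepsilon\rceil$ fresh verified examples.
> 3. Evaluate the selected candidate on every variable.

**Theorem 5.** *For every $c\in[0,1]$, Algorithm 2 has error at most $\varepsilon$ with probability at least $1-\delta$. It uses*
$$k=O\Bigl(\min\{r/c^3,\ r^4\}\cdot\frac{\log(1/\varepsilon)\log(1/\delta)}{\varepsilon}\Bigr)$$
*verified values and time $2^{(1+c)r}(n+k)\cdot\mathrm{poly}(r)\log(1/\varepsilon)\log(1/\delta)$.*

The proof is in Appendix B. For fixed $c>0$ and $\delta$, the number of verified values matches the information-theoretic bound of [12]. For $c=0$, it is still polynomial in $r$, and the base of the exponential in the running time is exactly $2$.

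The analysis never uses uniformity of the distribution on variables. Steps 1 and 2 are therefore a distribution-free PAC learner for any class equipped with a forbidden-pattern oracle.

## 5 Lower Bounds

**Theorem 6.** *Suppose an algorithm uses $k$ verified values and, on every instance satisfying Assumption 1, has error at most $\varepsilon$ with probability at least $1-\delta$.*

*(a) If $\varepsilon\le1/32$ and $n\ge r/\varepsilon$, then, however many queries it makes,*
$$k\ge\max\Bigl\{\frac{r-1}{128\varepsilon},\ \frac{\ln(1/(2\delta))}{32\varepsilon}\Bigr\}.$$

*(b) If $k+1\le n/16$, then it makes at least $(2^r-1)n/20$ queries in the worst case.*

*(c) If it is $(q_0,T)$-local and $k+rq_0\le n/2$, then*
$$T\ge(2^r-2)\ln\frac1{4(\varepsilon+\delta)} .$$

The proof is in Appendix C. Algorithm 1 matches (a) up to a constant factor. For fixed $\varepsilon,\delta$ and large $n$, it simultaneously matches (b) up to a constant factor. For $\delta\le\varepsilon$, it matches (c) up to a factor $1+o(1)$.

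Two refinements remain open. We do not know whether the preprocessing of Algorithm 1 can be made polynomial in $2^r/\varepsilon$, or whether the factor $\log(1/\varepsilon)$ can be removed from the number of verified values in Theorem 5.

## A Analysis of Algorithm 1

### A.1 Analysis of one vote

*Proof of Lemma 2.* Draw $t\sim D^r$ and an independent uniform $i\in[r]$. Let $P_j$ be the probability that $F(t)$ and $\tau(t)$ differ in exactly $j$ positions. Validity gives $P_0=0$.

Consider the event that they differ in exactly $j$ positions other than $i$. In the notation of Lemma 1, this event occurs together with $F(t)_i=\tau(t_i)$ with probability $A_j$. It occurs together with $F(t)_i\ne\tau(t_i)$ with probability $B_j$. In particular, $\sum_j(A_j+B_j)=1$.

Let $\xi=2^{-8r}$. Round $A_j,B_j$ up to the nearest positive multiples $\widetilde A_j,\widetilde B_j$ of $\xi$, and set $\lambda_j=\frac12\ln(\widetilde A_j/\widetilde B_j)$. These weights have the form required by Definition 3, and
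$$A_je^{-\lambda_j}+B_je^{\lambda_j}\le2\sqrt{\widetilde A_j\widetilde B_j}\le2\sqrt{A_jB_j+2\xi}\le2\sqrt{A_jB_j}+3\sqrt\xi .$$

Let $V$ be the vote with position $i$, the other entries of $t$ as anchors, and these weights. Given $i$ and the anchors, the target $t_i$ has law $D$. Summing over $j$ and applying Lemma 1 gives
$$\mathbb E_V\,\mathbb E_{x\sim D}\,e^{-\tau(x)V(x)}\le1-H+3r2^{-4r}\le1-2^{-r}\Bigl(\frac r{r+4}-\frac{3r}{8^r}\Bigr)\le1-2^{-r}\frac r{r+7}.$$
The last step uses $(r+4)(r+7)\le8^r$ for $r\ge2$.

Some choice of position and anchors does at least as well as the average. Enumerating $W^r$ computes the $P_j$ and finds such a choice. ∎

### A.2 Proof of Theorem 4

**Selecting a valid labeling.** Conditional on $J_1,\dots,J_k$, the pool is an independent uniform sample from $[n]$. The pool is therefore independent of these indices. So, conditional on the pool, $x_{J_1},\dots,x_{J_k}$ are independent draws from $U$, and their labels are known.

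The class $\mathcal C$ depends only on the pool, contains $\sigma|_W$, and has VC dimension less than $r$. By Fact 1, with probability at least $1-\delta/2$, the predictor in Step 3 is within $\varepsilon/8$ of $\sigma$ under $U$. Its nearest member $\tau$ of $\mathcal C$ is then within $\varepsilon/4$ of $\sigma$.

**Fitting the pool.** By Lemma 2, each round multiplies $\mathbb E_Ue^{-\tau s}$ by at most $1-2^{-r}/(1+7/r)$. After $T$ rounds,
$$\Pr_U[\mathrm{sgn}(s)\ne\tau]\le\mathbb E_Ue^{-\tau s}\le\varepsilon/8 .$$
Thus, on the preceding event, the output disagrees with $\sigma$ on at most $3\varepsilon M/8$ pool positions.

**Generalization.** Describe each vote by its position, the pool indices of its anchors, their signs, and its weights. The number of descriptions of $T$ votes is at most
$$\bigl(r(2M)^{r-1}2^{16r^2}\bigr)^T=\exp\bigl(O(r^2T\ln M)\bigr).$$

Fix a description. It refers to at most $rT\le M/4$ pool positions. Conditional on the variables at those positions, the described predictor is fixed, and the other positions remain independent and uniform. If the predictor has error greater than $\varepsilon$, its expected number of mistakes on those other positions exceeds $3\varepsilon M/4$. By (1), it makes at most $3\varepsilon M/8$ mistakes with probability at most $e^{-3\varepsilon M/32}$.

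For $C$ large enough, our choice of $M$ makes the union bound over descriptions at most $\delta/2$. The output therefore has error at most $\varepsilon$ with probability at least $1-\delta$.

**Running time.** We enumerate $\mathcal C$ by adding one variable at a time and discarding invalid partial labelings. At every stage at most $(M+1)^{r-1}$ labelings survive, and each extension is checked against at most $M^r$ tuples. Steps 3 and 4 also take time $M^{O(r)}$. Since $M=(2^r/\varepsilon)^{O(1)}\log(2/\delta)$, this is the stated preprocessing time. In Step 5, the $T$ tuples queried for $x$ are determined by $x$ and the stored anchors. ∎

## B Analysis of Algorithm 2

### B.1 Analysis of the testing step

*Proof of Lemma 3.* Put $\kappa=q+\sqrt{1-2q}$. We use induction on $m$. For $m=0$ the statement is an equality.

For $m\ge1$, let $f_+$ and $f_-$ be the restrictions of $f$ to $y_m=1$ and $y_m=-1$. Fix $J\subseteq[m-1]$ and write $u=\sqrt{\Lambda_J(f_+)}$ and $w=\sqrt{\Lambda_J(f_-)}$. The definition gives
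$$\Lambda_J(f)\ge\frac{u^2+w^2}2,\qquad \Lambda_{J\cup\{m\}}(f)=\min\{u^2,w^2\}.$$

Let $a=(u+w)/2$ and $b=|u-w|/2$. Since $(1-2q)+q^2=(1-q)^2$, the Cauchy–Schwarz inequality gives
$$(1-q)\sqrt{a^2+b^2}\ge\sqrt{1-2q}\,a+qb.$$
Consequently,
$$(1-q)\sqrt{\Lambda_J(f)}+q\sqrt{\Lambda_{J\cup\{m\}}(f)}\ \ge\ (1-q)\sqrt{a^2+b^2}+q(a-b)\ \ge\ \kappa\,\frac{u+w}2 .$$
Average over $J=I\cap[m-1]$, and apply the induction hypothesis to $f_+$ and $f_-$. ∎

*Proof of Lemma 4.* Let $v(y)$ be the fraction of $r$-subsets $I'\subseteq[m]$ with $y_{I'}=F(x_{I'})$. The string $y$ passes a random test with probability $f(y)=(1-v(y))^Q$. For a uniform $r$-subset $I'$,
$$\mathbb E\,\Lambda_{I'}(f)\le\mathbb E_{I'}\,\mathbb E\bigl[f(y)\mid y_{I'}=F(x_{I'})\bigr]=2^r\,\mathbb E[f(y)v(y)]\le\frac{2^r}Q\le e^{-6L},\tag{3}$$
because $v(1-v)^Q\le1/Q$ on $[0,1]$.

Draw $I$ as in Lemma 3, with $q=\mu/m\le1/48$. By (1), $\Pr[|I|<r]\le e^{-\mu/8}\le e^{-3L}$.

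Conditional on $|I|\ge r$, a uniform $r$-subset $I'$ of $I$ is a uniform $r$-subset of $[m]$. Moreover $\Lambda_I(f)\le\Lambda_{I'}(f)$, since a conditional expectation given $y_{I'}$ is an average of conditional expectations given $y_I$. Using $f\le1$, (3) and Jensen's inequality, we obtain
$$\mathbb E\sqrt{\Lambda_I(f)}\le2e^{-3L}.$$

For $q\le1/4$, squaring shows that $\sqrt{1-2q}\ge1-q-q^2$. Hence $\kappa\ge1-q^2\ge e^{-2q^2}$, and $\kappa^{-m}\le e^{2\mu^2/m}\le e^L$. Lemma 3 now gives
$$\mathbb Ef\le\mathbb E\sqrt f\le2e^{-2L}\le\zeta .\qquad∎$$

### B.2 Analysis of the prediction step

*Proof of Lemma 5.* After an independent target $x\sim D$ is substituted for $x_i$, the sequence still has law $D^m$ and is independent of $i$. It therefore suffices to fix a sequence $x_1,\dots,x_m$ and bound the average gain in predicting $y_i^*=\sigma(x_i)$ at a uniform position $i$.

Fix the test as well. Let $p_i^b$ be the probability that a uniform string passes, conditional on its first $i$ entries being $(y_1^*,\dots,y_{i-1}^*,b)$. Write $p_i=p_i^{y_i^*}$, and let $p_0$ be the unconditional probability of passing. Then $p_{i-1}=(p_i^++p_i^-)/2$ and $p_m=1$.

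Let $h_i$ be the expression (2) with the exact values $p_i^\pm$. We have
$$1+y_i^*h_i=\frac{p_i+\zeta}{p_{i-1}+\zeta}.$$
The function $G(u)=u-u^2/4$ satisfies $G(u)\ge\ln(1+u)$ on $(-1,1]$. Telescoping gives
$$\sum_{i=1}^mG(y_i^*h_i)\ge\ln\frac{1+\zeta}{p_0+\zeta}\ge-\ln(p_0+\zeta).$$
By Lemma 4 and Jensen's inequality, the expectation of the right side over the test is at least $L-\ln2$.

It remains to account for sampling. Each $\widehat p^{\,b}$ has mean absolute error at most $1/(2\sqrt R)\le\zeta/(2m)$. Both partial derivatives of $(a-b)/(a+b+2\zeta)$ are at most $1/\zeta$ in absolute value for $a,b\ge0$. So the sampled prediction differs from $h_i$ by at most $1/m$ in expectation. As $G$ is $3/2$-Lipschitz on $[-1,1]$, the expected gain is at least
$$\frac{L-\ln2-3/2}{m}\ge\frac L{2m}=\gamma,$$
where we used $L\ge5$.

An evaluation checks $2R$ strings against $Q$ constraints. Both this and the construction take time $O(mQR)=O(m^32^re^{8L})$. Finally, $e^{8L}=e^{40}e^{2cr/3}\le e^{40}2^{cr}$. ∎

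### B.3 Descent property

Consider one run of Step 1. Define $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u>0$, so that $\psi'(u)=\min\{1,e^u\}$. Since $\ln\psi'$ is $1$-Lipschitz, integration gives
$$\psi(u+d)-\psi(u)\le\psi'(u)(e^d-1)\le\psi'(u)(d+d^2)\qquad(|d|\le1).\tag{4}$$
For uniform $x$, let
$$\Phi=\mathbb E\,\psi\bigl(\theta-\sigma(x)s(x)\bigr)-\varepsilon_0\theta,\qquad Z=\mathbb E\,\psi'\bigl(\theta-\sigma(x)s(x)\bigr).$$
Initially $\Phi=\varepsilon_0\ln(e/\varepsilon_0)$.

**Lemma 6.** *Conditional on the past, each round decreases $\Phi$ by at least $\varepsilon_0\gamma/520$ in expectation.*

*Proof.* The number of examples kept is binomial with parameters $N$ and $Z$. Let $\pi$ be the probability that it is less than $m$.

Conditional on at least $m$ being kept, the first $m$ are independent with law $D(x)\propto\psi'(\theta-\sigma(x)s(x))$. Apply (4) with $d=-\sigma h/4$. By Lemma 5, the expected change in $\Phi$ is then at most $-Z\gamma/4$. If fewer than $m$ are kept, (4) with $d=1$ bounds the change by $2Z-\varepsilon_0$. Therefore
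$$\mathbb E[\Delta\Phi]\le\pi(2Z-\varepsilon_0)-(1-\pi)Z\gamma/4 .$$

There are three cases.

- If $Z\ge\varepsilon_0/4$, then $NZ\ge16m$, and (1) gives $\pi\le e^{-2m}\le\gamma/32$. Here we used $\gamma\ge1/m$ and $m\ge3$. The expected change is at most $Z\gamma/16-Z\gamma/8\le-\varepsilon_0\gamma/64$.
- If $\varepsilon_0/130\le Z<\varepsilon_0/4$, then both $2Z-\varepsilon_0$ and $-Z\gamma/4$ are at most $-\varepsilon_0\gamma/520$.
- If $Z<\varepsilon_0/130$, then $NZ\le m/2$. Markov's inequality gives $\pi\ge1/2$, so the expected change is at most $-\varepsilon_0/4$. ∎

### B.4 Proof of Theorem 5

Write $s_j,\theta_j,\Phi_j$ for the values after round $j$. Let $j_*$ be the first round with $\Pr_x[\sigma s_j\le0]\le\varepsilon_0$, or $\infty$ if there is none.

We claim that $\Phi_j\ge0$ for $1\le j\le\min\{j_*,T'\}$. For such $j$, the set $\{\sigma s_{j-1}\le0\}$ has mass greater than $\varepsilon_0$. On this set $\sigma s_j\le1$, so
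$$\psi(\theta_j-\sigma s_j)\ge\psi(\theta_j-1)\ge\max\{0,\theta_j\}.$$
Since $\psi\ge0$ everywhere, the claim follows.

Summing Lemma 6 up to the bounded stopping time $\min\{j_*,T'\}$ yields
$$0\le\varepsilon_0\ln(e/\varepsilon_0)-\frac{\varepsilon_0\gamma}{520}\,\mathbb E\min\{j_*,T'\}.$$
Thus $\Pr[j_*>T']\le1/2$. With probability at least $1-\delta/2$, some run records a candidate of error at most $\varepsilon/4$.

Fix such a candidate. By (1) and a union bound, with probability at least $1-\delta/2$ its validation error is below $\varepsilon/2$, while every candidate of error greater than $\varepsilon$ has validation error above $\varepsilon/2$. The selected candidate then has error at most $\varepsilon$.

There are $K=O(\gamma^{-1}\log(1/\varepsilon)\log(1/\delta))$ rounds in total. The number of verified values, including validation, is $O(KN)$. This is the stated bound, because
$$m/\gamma=O(r^4/L^3)=O(\min\{r/c^3,r^4\}).$$
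At most $K$ weak predictors are constructed, and each is evaluated on at most $n+k$ points. Lemma 5 and the bounds $m,1/\gamma=O(r^2)$ give the running time. ∎

## C Proof of Theorem 6

### C.1 Verified values

Choose $r-1$ disjoint blocks of $\lceil8\varepsilon n/(r-1)\rceil$ variables each. Together they contain between $8\varepsilon n$ and $16\varepsilon n$ variables. Give each block one independent uniform sign, and label all other variables $+1$.

If an $r$-set contains a variable outside the blocks, forbid the all-minus pattern. Otherwise it contains two variables from one block, and we forbid a pattern that separates them. These constraints do not depend on the block signs, so queries reveal nothing about them.

Suppose at least half of the blocks contain no verified variable. These blocks hold at least $4\varepsilon n$ variables. Flipping all their signs preserves both the prior and the algorithm's view. So, with conditional probability at least $1/2$, the algorithm errs on at least $2\varepsilon n$ variables.

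If $k\le(r-1)/(128\varepsilon)$, the expected number of verified examples inside blocks is at most $(r-1)/8$. By Markov's inequality, at least half of the blocks are missed with probability at least $3/4$. The failure probability is then at least $3/8>\delta$, a contradiction.

For any $k$, all blocks are missed with probability at least $(1-16\varepsilon)^k\ge e^{-32\varepsilon k}$. Hence $\delta\ge\frac12e^{-32\varepsilon k}$. This proves (a).

### C.2 Total number of queries

Draw $\sigma$ uniformly. Given $\sigma$, draw each $F(t)$ independently and uniformly from the $2^r-1$ patterns other than $\sigma(t)$.

Suppose the algorithm makes at most $q$ queries. Given the past, the answer to a new query has entropy at most $\ln2^r$. Given also $\sigma$, it has entropy exactly $\ln(2^r-1)$. It therefore carries at most $1/(2^r-1)$ nats about $\sigma$. Repeated queries carry none, and each verified value carries at most $\ln2$. By the chain rule, the output $\widehat\sigma$ satisfies
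$$I(\sigma;\widehat\sigma)\le k\ln2+\frac q{2^r-1}.$$

By Hoeffding's inequality, a Hamming ball of radius $n/4$ has prior mass at most $e^{-n/8}$. The algorithm finds such a ball containing $\sigma$ with probability at least $3/4$. Fano's inequality then gives $I(\sigma;\widehat\sigma)\ge3n/32-\ln2$. Consequently,
$$\frac q{2^r-1}\ge\frac{3n}{32}-\frac{n\ln2}{16}\ge\frac n{20}.$$
This proves (b).

### C.3 Queries per variable

Use the distribution of Section C.2, and fix a variable $x$. Let $\sigma'$ be $\sigma$ with the label of $x$ flipped. Call an $r$-set $t\ni x$ *revealing* if $F(t)=\sigma'(t)$. Define $F'(t)=\sigma(t)$ on revealing sets and $F'(t)=F(t)$ on all other sets. The map $(\sigma,F)\mapsto(\sigma',F')$ is a measure-preserving involution, and it preserves the collection of revealing sets.

Call $x$ *untouched* if it is not verified and belongs to no query of the first phase. Let $E_x$ be the event that $x$ is untouched and that no query made while labeling $x$ is revealing.

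Run the algorithm on both instances with the same randomness and the same verified indices. On $E_x$, the two runs see identical answers in the first phase and while labeling $x$. Thus $E_x$ is invariant under the involution, and exactly one of the two runs mislabels $x$. It follows that
$$\Pr[\widehat\sigma(x)\ne\sigma(x)]\ge\tfrac12\Pr[E_x].$$

If $x$ is untouched, no set containing $x$ was queried in the first phase. Given $\sigma$ and the past, each new query is revealing with probability at most $1/(2^r-1)$. Hence
$$\Pr[E_x]\ge\Pr[x\text{ untouched}]\Bigl(1-\frac1{2^r-1}\Bigr)^T\ge\Pr[x\text{ untouched}]\;e^{-T/(2^r-2)} .$$

At least $n-k-rq_0\ge n/2$ variables are always untouched. Averaging over $x$ shows that the expected error is at least $\frac14e^{-T/(2^r-2)}$. It is also at most $\varepsilon+\delta$, which proves (c). ∎
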